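\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,bm}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathrm E}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{B\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Sparse--Smooth Spatial Quantile Regression:\\ A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deciding which covariate effects vary over space is a central task in spatial quantile regression. Hou, Meng and Tian (arXiv:2511.18106) approach it by combining a group penalty with a graph Laplacian. Their main theorem asserts a mean squared error rate and selection consistency. We show that this theorem is false as stated, so it has no proof at full strength, simple or otherwise. In an example meeting all of its assumptions, the estimator interpolates the data, its mean squared error stays bounded away from zero, and a constant effect is declared local with probability tending to one. The same example contradicts the asserted normal limit. We then prove a corrected theorem, in which the loss is averaged, the varying effects receive small weights, and the design and error conditions hold uniformly over locations. It gives a rate of the asserted form, selection consistency, and equality with the oracle estimator. The proof uses convexity, Knight's identity and the contraction inequality, and needs no moments of the errors.
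\end{abstract}

\begin{highlights}
\item A closed-form example refutes the stated rate, selection property and limit law.
\item Rescaling the penalties alone cannot restore the theorem.
\item A corrected theorem follows from a lower bound for the objective on one sphere.
\end{highlights}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Spatially varying coefficient models let the effect of a predictor depend on location, and quantile regression \cite{KB} makes them usable with heavy-tailed responses. The SS--SVCQR estimator of Hou, Meng and Tian \cite{HMT} writes each coefficient as a constant plus a deviation field. A group penalty \cite{YL} decides which fields vanish, and a graph Laplacian smooths the others. The main theorem of \cite{HMT}, ``Deviation rates and selection consistency'' (Theorem~3 there), describes the estimated fields. Theorem~4 there builds on it to obtain a normal limit for the constants.

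Closely related estimators are well understood. For least squares with a single field, Laplacian smoothing has been analyzed on grids by Sadhanala, Wang and Tibshirani \cite{SWT} and on neighborhood graphs by Green, Balakrishnan and Tibshirani \cite{GBT}. Their bounds add a roughness term to a spectral variance term. For the check loss, Madrid Padilla and Chatterjee \cite{PC} combine convexity, contraction and a Huber-type lower bound on the population loss. Ye and Madrid Padilla \cite{YP} treat the quantile fused lasso on nearest-neighbor graphs. We know of no other proof, and no earlier correction, of the theorems in \cite{HMT}.

Our goal was a simpler proof of the main theorem at full strength. That goal cannot be met, because both parts of the theorem are false. The criterion sums $n$ losses and has about $n$ free parameters per field, while both penalty levels tend to zero. Fitting the noise is therefore almost free. Exact fitting is a known feature of nonsmooth losses \cite{Nik}, and here it yields a counterexample in closed form.

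On the positive side, we prove the rate and selection statements under corrected hypotheses. The rate argument follows the scheme of \cite{PC}, with the convexity device of \cite{HP} and the effective dimension familiar from kernel regression \cite{Zhang}. We add a split into low and high graph frequencies, which turns Huber-type curvature into a bound on the mean squared error itself. Selection then follows from a Lipschitz bound and one directional derivative. Unlike the argument in \cite{HMT}, ours needs no quadratic expansion of the empirical loss, no preliminary root-$n$ rate, no spectral gap and no primal--dual witness.

Sections~\ref{sec:model} and~\ref{sec:est} fix the model and the criteria. Section~\ref{sec:theory} states the original claims, the counterexample and the corrected theorem. Section~\ref{sec:disc} lists what is not recovered. Proofs are collected in the appendix.

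\section{Model}\label{sec:model}

The level $\tau\in(0,1)$ and the dimensions $p,q$ are fixed. We write $\|\cdot\|$ for the Euclidean norm, $\psi_\tau(r)=\tau-\mathbf 1\{r<0\}$ and $\rho_\tau(r)=r\psi_\tau(r)$.

\subsection{Data and Decomposition}

At location $u_i\in\mathbb R^2$ we observe $\bm G_i=(\bm Z_i^\top,\bm X_i^\top)^\top\in\mathbb R^{q+p}$ and
\[
Y_i=\bm G_i^\top\bm\theta_0+\sum_{j=1}^pX_{ij}\delta_{j0,i}+\varepsilon_i,
\qquad \Pr(\varepsilon_i\le0\mid\bm G_i,u_i)=\tau .
\]
Here $\bm\theta_0=(\bm\alpha_0^\top,\bm\beta_{G0}^\top)^\top$ holds the global coefficients, and $\bm\delta_{j0}\in\mathbb R^n$ is the $j$th deviation field at the sampled locations. The constant effects are indexed by $\mathcal A_0=\{j:\bm\delta_{j0}=\bm0\}$.

\subsection{Graph and Identifiability}

The locations determine a symmetric nonnegative weight matrix $\bm A$ with degrees $d_i=\sum_\ell A_{i\ell}>0$. Put $\bm D=\diag(d_i)$ and $\bm L=\bm I-\bm D^{-1/2}\bm A\bm D^{-1/2}$. The eigenvalues of $\bm L$ lie in $[0,2]$, and the multiplicity of $0$ is the number $K$ of components. True and fitted fields belong to
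\[
\mathcal V=\Big\{\bm v\in\mathbb R^n:\ \sum_{i\in\mathcal C}d_iv_i=0\text{ for each component }\mathcal C\Big\},
\]
a subspace of codimension $K$. Roughness is measured by $\mathcal S_j=\bm\delta_{j0}^\top\bm L\bm\delta_{j0}$ and $\mathcal S=\sum_j\mathcal S_j$.

A \emph{kernel graph} has $A_{i\ell}=s_n\mathcal K\{(u_i-u_\ell)/b_n\}$, with or without loops. Here $\inf_nb_n>0$, and $\mathcal K\ge0$ is symmetric, bounded, compactly supported, and bounded away from zero near the origin. The scale $s_n$ is what allows the degrees to stay bounded.

\section{Estimation}\label{sec:est}

For $\bm\theta\in\mathbb R^{q+p}$ and $\bm\delta_1,\dots,\bm\delta_p\in\mathcal V$, let $r_i=Y_i-\bm G_i^\top\bm\theta-\sum_jX_{ij}\delta_{j,i}$. The estimator of \cite{HMT} is any minimizer of
\begin{equation}\label{eq:L}
\mathcal L_n=\sum_{i=1}^n\rho_\tau(r_i)+\lambda_1\sum_{j=1}^pw_j\|\bm\delta_j\|+\lambda_2\sum_{j=1}^p\bm\delta_j^\top\bm L\bm\delta_j .
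\end{equation}
The levels $\lambda_1,\lambda_2>0$ are deterministic sequences, and the weights $w_j\ge0$ may depend on the data. Our positive results concern
\begin{equation}\label{eq:Q}
\mathcal Q_n=\frac1n\sum_{i=1}^n\rho_\tau(r_i)+\lambda_1\sum_{j=1}^pw_j\|\bm\delta_j\|+\lambda_2\sum_{j=1}^p\bm\delta_j^\top\bm L\bm\delta_j .
\end{equation}
Minimizing \eqref{eq:Q} amounts to minimizing \eqref{eq:L} at levels $(n\lambda_1,n\lambda_2)$. The family of estimators is thus unchanged, and only the tuning differs.

\section{Asymptotic Theory}\label{sec:theory}

\paragraph{The original statements}
Assumptions 1--6 of \cite{HMT} are as follows.
\begin{itemize}
\item[(A1)] The locations are i.i.d., with a density bounded above and away from zero on a compact set. The graph is a $k_n$-nearest-neighbor graph with $k_n=O(1)$, or a kernel graph. With probability tending to one, $K=O(1)$ and $\min_id_i\ge c>0$. Also $\max_id_i=O_p(1)$.
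\item[(A2)] The covariates are bounded, $n^{-1}\sum_i\bm Z_i\bm Z_i^\top$ and $n^{-1}\sum_i\bm X_i\bm X_i^\top$ have positive definite limits, and no $X_{\cdot j}$ vanishes on a whole component.
\item[(A3)] The conditional density $f_i$ of $\varepsilon_i$ is continuous near $0$, and $f_i(0)$ is bounded above and away from zero.
\item[(A4)] $\mathcal S_j=O(1)$ for every $j$.
\item[(A5)] $\lambda_1,\lambda_2\to0$, $\sqrt n\lambda_1\to\infty$ and $n\lambda_2\to\infty$. For $j\notin\mathcal A_0$, $w_j=O_p(1)$. For $j\in\mathcal A_0$, $w_j\ge c_w>0$ with probability tending to one.
\item[(A6)] For some $c_\beta>0$ and all $j\notin\mathcal A_0$, $\|\bm\delta_{j0}\|\ge c_\beta\lambda_1w_j$ with probability tending to one.
\end{itemize}
Under these assumptions, the main theorem claims for minimizers of \eqref{eq:L} that
\begin{gather}
n^{-1}\|\hat{\bm\delta}_j-\bm\delta_{j0}\|^2=O_p\{(n\lambda_2)^{-1}+\lambda_2\mathcal S_j\},\qquad j\notin\mathcal A_0,\tag{R}\\
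\Pr\big(\{j:\hat{\bm\delta}_j=\bm0\}=\mathcal A_0\big)\to1.\tag{S}
\end{gather}
The statement in \cite{HMT} leaves the form of $\mathcal S_j$ open. We use the definition given in its proof.

Let $\bm M=\E\{f_i(0)\bm G_i\bm G_i^\top\}$ and $\bm V=\tau(1-\tau)\E(\bm G_i\bm G_i^\top)$. The second theorem adds (A7), which asks that $\bm M$ be positive definite and that the parametric loss have a local quadratic expansion. It claims
\begin{equation}
\sqrt n(\hat{\bm\theta}-\bm\theta_0)\overset d\longrightarrow\mathcal N(\bm0,\bm M^{-1}\bm V\bm M^{-1}).\tag{N}
\end{equation}

\begin{remark}
The printed expansion in (A7) omits the linear score term. Taken literally, it forces $n^{-1/2}\sum_i\psi_\tau(\varepsilon_i)\bm G_i=o_p(1)$, which contradicts the central limit theorem for i.i.d.\ data. We read (A7) with that term restored. It is then the standard expansion \cite{Knight}, and it holds in the examples below. Claims (R) and (S) do not involve (A7).
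\end{remark}

\subsection*{Failure of the stated rate, selection property and limit law}

Take $\tau=1/2$, $p=q=1$, $w_1=1$, $X_i=1$ and $\bm\theta_0=\bm0$, and drop the index $j$. Let $u_i$ be uniform on $[0,1]^2$, $Z_i$ uniform on $\{-1,1\}$ and $\varepsilon_i$ uniform on $[-1,1]$, all independent. Let $z_i=1$ if $u_i$ is in the right half of the square, and $z_i=-1$ otherwise. For $\eta\in\{0,1\}$ set
\begin{equation}\label{eq:ex}
\delta_{0,i}=\eta\,n^{-1/2}(z_i-\bar z_D),\qquad \bar z_D=\sum_id_iz_i\Big/\sum_id_i .
\end{equation}
Then $\eta\{1-o_p(1)\}\le\|\bm\delta_0\|\le2\eta$ and $\mathcal S\le8$. Hence (A2)--(A7) hold for all levels allowed by (A5), and $\bm M^{-1}\bm V\bm M^{-1}=\bm I$.

The \emph{complete graph} $\bm A=n^{-1}\bm1\bm1^\top$ also satisfies (A1). It is connected, it has $d_i=1$, and it is the kernel graph with $s_n=1/n$, $b_n=2$ and $\mathcal K$ the indicator of the unit disc. On it, $\bm L$ is the identity on $\mathcal V$. Deleting the loops only multiplies $\bm L$ by $n/(n-1)$.

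\begin{theorem}[Counterexample]\label{thm:false}
In this model, consider the minimizers of \eqref{eq:L}.
\begin{enumerate}
\item[(i)] Let $\lambda_1,\lambda_2\to0$. On any sequence of connected graphs, and for both values of $\eta$,
\[
n^{-1}\|\hat{\bm\delta}-\bm\delta_0\|^2\ge\tfrac13-o_p(1).
\]
Under (A5), therefore, (R) fails for $\eta=1$ and (S) fails for $\eta=0$.
\item[(ii)] Let $\lambda_1,\lambda_2\to0$ and $\eta=0$. On the complete graph, with probability tending to one, $\hat{\bm\theta}$ is the ordinary least squares estimator and $\hat{\bm\delta}$ is its residual vector. Thus $\sqrt n\,\hat{\bm\theta}\overset d\to\mathcal N(\bm0,\bm I/3)$, and (N) fails.
\item[(iii)] On the complete graph, replace $Z_i$ by $z_i$, which preserves the assumptions. Whatever the sequences $\lambda_1,\lambda_2>0$, each of (S) and (N) fails for at least one value of $\eta$.
\end{enumerate}
\end{theorem}

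Part (i) refutes (R) under any definition of $\mathcal S_j$ for which the bound tends to zero. It also shows that the failure does not depend on the choice of graph. Part (iii) shows that inserting a factor $1/n$ before the loss does not suffice.

\begin{remark}
Three steps in the appendix of \cite{HMT} explain the discrepancy. The proof of (R) reaches $\|\hat{\bm\delta}_j-\bm\delta_{j0}\|^2\le C(n\lambda_2^{-2}+\mathcal S_j)$, and this bound still diverges after division by $n$. The proof of (S) needs a score of order $\sqrt n$ to be at most $\lambda_1w_j$, which (A5) allows to tend to zero. The cross-term lemma behind (N) loses a factor $\sqrt n$ in the Cauchy--Schwarz inequality.
\end{remark}

\subsection*{Corrected deviation rates and selection consistency}

We now regard the locations as fixed and allow a general graph. Put $\Lambda=n\lambda_2$. Let $\bm\Pi$ be the orthogonal projector onto the eigenspaces of $\bm L$ with eigenvalue at most $1/\Lambda$, and define
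\[
N=\tr(\bm I+\Lambda\bm L)^{-1},\qquad \omega=\max_i\Pi_{ii},\qquad \gamma_n^2=N/n+\lambda_2\mathcal S .
\]
The null space of $\bm L$ gives $N\ge K\ge1$ and $\omega\ge1/n$. The constants in the following assumptions are positive and do not depend on $i$ or $n$.

\begin{assumption}[Local design]\label{B1}
The pairs $(\bm G_i,\varepsilon_i)$ are independent, $\|\bm G_i\|\le C_G$, and $\E(\bm G_i\bm G_i^\top)\succeq c_G\bm I$.
\end{assumption}

\begin{assumption}[Errors]\label{B2}
Given $\bm G_i$, the error $\varepsilon_i$ has a density on $[-t_0,t_0]$ with values in $[c_f,C_f]$.
\end{assumption}

\begin{assumption}[Graph and smoothing]\label{B3}
$\max_id_i\le C_d\min_id_i$, $\gamma_n\to0$, $N\omega\to0$ and $\Lambda\mathcal S\omega=O(1)$.
\end{assumption}

\begin{assumption}[Weights]\label{B4}
(a) $\sqrt n\lambda_1w_j=o_p(\gamma_n)$ for $j\notin\mathcal A_0$. (b) $\Pr(\sqrt n\lambda_1w_j>C_G)\to1$ for $j\in\mathcal A_0$.
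\end{assumption}

Assumption~\ref{B1} excludes the confounding in Theorem~\ref{thm:false}(iii), and \ref{B2} is a uniform version of (A3). Assumption~\ref{B4}(b) follows from (A5), whereas \ref{B4}(a) is new.

\begin{theorem}[Rates, selection and oracle identity]\label{thm:true}
Under Assumptions \ref{B1}--\ref{B4}, the criterion \eqref{eq:Q} has a minimizer with probability tending to one, and the following hold uniformly over its minimizers.
\begin{enumerate}
\item[(i)] $\|\hat{\bm\theta}-\bm\theta_0\|^2+n^{-1}\sum_j\|\hat{\bm\delta}_j-\bm\delta_{j0}\|^2=O_p(\gamma_n^2)$. Existence and this bound do not require \ref{B4}(b).
\item[(ii)] Property (S) holds. With probability tending to one, the minimizers are exactly those of the oracle problem that imposes $\bm\delta_j=\bm0$ for $j\in\mathcal A_0$.
\end{enumerate}
\end{theorem}

The next lemma shows that \ref{B3} costs nothing on the graphs permitted in \cite{HMT}.

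\begin{lemma}[Graphs permitted by (A1)]\label{lem:graph}
\leavevmode
\begin{enumerate}
\item[(i)] For locations as in (A1), a nearest-neighbor graph with $k_n=O(1)$ cannot have $O(1)$ components with probability tending to one. This holds whether an edge requires one or both endpoints to select the other.
\item[(ii)] Consider kernel graphs on a fixed compact set with $\max_id_i\le C_d\min_id_i$. If $\lambda_2\to0$ and $n\lambda_2\to\infty$, then $\omega=O(1/n)$ and $N\asymp1/\lambda_2$.
\end{enumerate}
\end{lemma}

\begin{corollary}[The asserted rate]\label{cor:rate}
Assume (A1), (A4) and (A5). Suppose that \ref{B1} and \ref{B2} hold given the locations, with nonrandom constants, and that \ref{B4}(a) holds. Then the minimizers of \eqref{eq:Q} satisfy (S), and for every $j$,
\[
n^{-1}\|\hat{\bm\delta}_j-\bm\delta_{j0}\|^2=O_p\{(n\lambda_2)^{-1}+\lambda_2\mathcal S\}.
\]
\end{corollary}

\subsection*{Data-driven weights}

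Assumption~\ref{B4} treats the two kinds of effect differently, so the weights must be learned. As in the adaptive lasso \cite{Zou}, a pilot fit does this when the signal is strong enough.

\begin{corollary}[Two-stage selection]\label{cor:pilot}
Assume \ref{B1}--\ref{B3}, $\lambda_1\to0$ and $\sqrt n\lambda_1\to\infty$. Let $\nu_n/\gamma_n\to\infty$, and suppose that $\|\bm\delta_{j0}\|\ge2\sqrt n\,\nu_n$ for $j\notin\mathcal A_0$. Obtain $\tilde{\bm\delta}_j$ by minimizing \eqref{eq:Q} with zero weights. Set $w_j=1$ if $\|\tilde{\bm\delta}_j\|\le\sqrt n\,\nu_n$, and $w_j=1/n$ otherwise. These weights satisfy \ref{B4}.
\end{corollary}

\begin{remark}
Every method needs more separation than (A6) provides. In \eqref{eq:ex}, use standard normal errors and compare $\eta=0$ with $\eta=\lambda_1$. On the complete graph, both models satisfy (A1)--(A6), \ref{B1} and \ref{B2}. Their Kullback--Leibler divergence is $\E\|\bm\delta_0\|^2/2\le2\lambda_1^2\to0$. By Pinsker's inequality, no procedure selects consistently in both.
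\end{remark}

\begin{remark}
The hypotheses of Corollary~\ref{cor:pilot} can be met on sparse graphs. On the periodic $m\times m$ grid with $n=m^2$, the eigenvalues of $\bm L$ are
\[
\sin^2(\pi a/m)+\sin^2(\pi b/m)\ge4(a^2+b^2)/n,\qquad -m/2<a,b\le m/2,
\]
and $\bm\Pi$ has constant diagonal. For $\lambda_2\le1$ this gives $N=O(\lambda_2^{-1}\log n)$ and $\omega=O\{(n\lambda_2)^{-1}\}$. A fixed nonconstant periodic Lipschitz coefficient has $\mathcal S_j=O(1)$ and $\|\bm\delta_{j0}\|^2\asymp n$. So if $\lambda_2\to0$ and $n\lambda_2^2/\log n\to\infty$, then \ref{B3} holds, $\gamma_n^2=O(\lambda_2)$, and $\nu_n=\lambda_2^{1/4}$ is admissible.
\end{remark}

\section{Discussion}\label{sec:disc}

The main theorem of \cite{HMT} fails because its penalties are too weak to prevent interpolation and its assumptions allow undetectable signals. With different tuning and stronger hypotheses, the same family of estimators has the intended rate and selection behavior. Our counterexample does not bear on the numerical results of \cite{HMT}, where the penalties are chosen by cross-validation.

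The corrected theorem falls short of the original claims in three ways. First, besides averaging the loss, it adds \ref{B1}, \ref{B2} and \ref{B4}(a), and we obtain the last from data only under a separation condition. Second, its bound contains the total roughness $\mathcal S$ in place of $\mathcal S_j$. Under (A4) the two have the same order whenever $\mathcal S_j$ is bounded away from zero. Third, we prove no normal limit when some effects vary. When none does, Theorem~\ref{thm:true}(ii) reduces the estimator to ordinary quantile regression.

\appendix
\section{Proofs of Theorems}

The letters $c,C$ denote positive constants that depend only on $\tau,p,q$ and the constants in the assumptions. The positive results rely on two standard facts.

\paragraph{Knight's identity}
For $r\ne0$ and $t\in\mathbb R$ \cite{Knight},
\[
\rho_\tau(r-t)-\rho_\tau(r)=-t\psi_\tau(r)+\int_0^t(\mathbf 1\{r\le s\}-\mathbf 1\{r\le0\})\,\mathrm ds .
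\]
Put $\phi_i(t)=\rho_\tau(\varepsilon_i-t)-\rho_\tau(\varepsilon_i)$. Under \ref{B2} we have $\E\{\psi_\tau(\varepsilon_i)\mid\bm G_i\}=0$, so
\[
\E\{\phi_i(t)\mid\bm G_i\}\ge c_f\int_0^{|t|}\min(s,t_0)\,\mathrm ds\ge\frac{ct^2}{1+|t|}.
\]
Taking $t=\bm G_i^\top\bm v$ and using \ref{B1} gives
\begin{equation}\label{eq:curv}
\E\,\phi_i(\bm G_i^\top\bm v)\ge\frac{c\|\bm v\|^2}{1+\|\bm v\|},\qquad\bm v\in\mathbb R^{q+p}.
\end{equation}

\paragraph{Symmetrization and contraction}
The pairs $(\bm G_i,\varepsilon_i)$ are independent, and each $\phi_i$ is $1$-Lipschitz with $\phi_i(0)=0$. Let $\sigma_i$ be i.i.d.\ uniform signs, independent of the data. With suprema over any fixed compact set of tuples $(\bm v_1,\dots,\bm v_n)$, we have \cite[Lemma~6.3 and Theorem~4.12]{LT}
\begin{equation}\label{eq:contr}
\E\sup\Big|\sum_i\{\phi_i(\bm G_i^\top\bm v_i)-\E\,\phi_i(\bm G_i^\top\bm v_i)\}\Big|
\le4\,\E\sup\Big|\sum_i\sigma_i\bm G_i^\top\bm v_i\Big| .
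\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Let $\bm G$ have rows $(Z_i,1)$. Since $n^{-1}\bm G^\top\bm G\to\bm I$ in probability, we may assume that $\bm G$ has full rank. Put $\bm\theta^*=(\bm G^\top\bm G)^{-1}\bm G^\top\bm\varepsilon$ and $\bm e=\bm\varepsilon-\bm G\bm\theta^*$. The central limit theorem gives $\sqrt n\,\bm\theta^*\overset d\to\mathcal N(\bm0,\bm I/3)$. Consequently
\begin{equation}\label{eq:ols}
\bm G^\top\bm e=\bm0,\qquad\|\bm e\|_\infty\le1+o_p(1),\qquad\|\bm e\|^2=n/3+o_p(n).
\end{equation}

\emph{Part (i).} Let $\bar\varepsilon_D$ be the degree-weighted mean of the errors. The point $\bm\theta=(0,\bar\varepsilon_D)^\top$, $\bm\delta=\bm\delta_0+\bm\varepsilon-\bar\varepsilon_D\bm1$ is feasible, has zero residuals, and satisfies $\|\bm\delta\|\le4\sqrt n$. The residual vector $\hat{\bm r}$ of any minimizer therefore obeys
\[
\tfrac12\|\hat{\bm r}\|_1\le\min\mathcal L_n\le4\lambda_1\sqrt n+32\lambda_2n=o(n).
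\]
Take the inner product of $\bm\varepsilon=\bm G\hat{\bm\theta}+(\hat{\bm\delta}-\bm\delta_0)+\hat{\bm r}$ with $\bm e$. By \eqref{eq:ols},
\[
\|\bm e\|^2\le\|\bm e\|\,\|\hat{\bm\delta}-\bm\delta_0\|+o_p(n).
\]
Hence $\|\hat{\bm\delta}-\bm\delta_0\|\ge\sqrt{n/3}-o_p(\sqrt n)$, as claimed. For $\eta=0$ this gives $\Pr(\hat{\bm\delta}=\bm0)\to0$. For $\eta=1$ it contradicts (R), whose bound tends to zero.

\emph{Part (ii).} On $\mathcal V=\bm1^\perp$ the penalty is $\lambda_1\|\bm\delta\|+\lambda_2\|\bm\delta\|^2$. Its gradient at $\bm e\in\mathcal V$ is $\bm s=(\lambda_1/\|\bm e\|+2\lambda_2)\bm e$. By \eqref{eq:ols}, $\bm G^\top\bm s=\bm0$ and $\|\bm s\|_\infty=o_p(1)$. The point $(\bm\theta^*,\bm e)$ has zero residuals. Any feasible $(\bm\theta,\bm\delta)$ with residual vector $\bm r$ satisfies $\bm\delta-\bm e=\bm G(\bm\theta^*-\bm\theta)-\bm r$. Therefore
\begin{align*}
\mathcal L_n(\bm\theta,\bm\delta)-\mathcal L_n(\bm\theta^*,\bm e)
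&\ge\tfrac12\|\bm r\|_1+\bm s^\top(\bm\delta-\bm e)+\lambda_2\|\bm\delta-\bm e\|^2\\
&\ge(\tfrac12-\|\bm s\|_\infty)\|\bm r\|_1+\lambda_2\|\bm\delta-\bm e\|^2 .
\end{align*}
So $(\bm\theta^*,\bm e)$ is the unique minimizer whenever $\|\bm s\|_\infty<1/2$.

\emph{Part (iii).} Use the same locations and errors for both values of $\eta$. The two response vectors differ by $\bm G\bm b$, where $\bm b=n^{-1/2}(1,-\bar z_D)^\top$. Hence $(\hat{\bm\theta},\hat{\bm\delta})$ is a minimizer for $\eta=0$ exactly when $(\hat{\bm\theta}+\bm b,\hat{\bm\delta})$ is one for $\eta=1$. The probability that this common $\hat{\bm\delta}$ vanishes cannot tend to both one and zero. The two values of $\sqrt n\,\hat\alpha$ differ by $1$, so they cannot both have centered normal limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:true}(i)]
Write a perturbation of the true parameter as $\bm h=(\bm a,\bm e_1,\dots,\bm e_p)\in\mathbb R^{q+p}\times\mathcal V^p$. It changes the coefficient vector at site $i$ by
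\[
\bm v_i=\bm a+(0,\dots,0,e_{1,i},\dots,e_{p,i})^\top .
\]
Define $T(\bm h)=\sum_i\phi_i(\bm G_i^\top\bm v_i)$ and
\[
J(\bm h)=\Lambda\sum_j\bm e_j^\top\bm L\bm e_j,\qquad
\|\bm h\|_*^2=n\|\bm a\|^2+\sum_j\|\bm e_j\|^2+J(\bm h).
\]
Let $F(\bm h)$ be the resulting increase in $n\mathcal Q_n$, so that $F$ is convex and $F(\bm0)=0$. We show that $F>0$ on a sphere $\|\bm h\|_*=R$ with $R$ of order $R_0=\sqrt n\,\gamma_n$.

We have $2\bm e_j^\top\bm L\bm\delta_{j0}\ge-\frac12\bm e_j^\top\bm L\bm e_j-2\mathcal S_j$, and the group penalty cannot decrease for $j\in\mathcal A_0$. On the sphere, therefore,
\begin{equation}\label{eq:basic}
F(\bm h)\ge T(\bm h)+\tfrac12J(\bm h)-2\Lambda\mathcal S-\kappa R,
\end{equation}
where $\kappa=n\lambda_1\sum_{j\notin\mathcal A_0}w_j=o_p(R_0)$ by \ref{B4}(a).

\medskip\noindent\emph{Curvature.}
Centering gives $\bm a=\sum_id_i\bm v_i/\sum_id_i$, so $n\|\bm a\|^2\le C_d\sum_i\|\bm v_i\|^2$ by Jensen's inequality. Since $\sum_j\|\bm e_j\|^2=\sum_i\|\bm v_i-\bm a\|^2$, it follows that
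\begin{equation}\label{eq:center}
R^2\le C\sum_i\|\bm v_i\|^2+J(\bm h).
\end{equation}
Split $\bm v_i=\bm v_i'+\bm v_i''$, where $\bm v_i'$ is formed like $\bm v_i$ with $\bm\Pi\bm e_j$ in place of $\bm e_j$. We have $|(\bm\Pi\bm e_j)_i|\le\sqrt\omega\,\|\bm e_j\|$, $\|\bm a\|\le R/\sqrt n\le R\sqrt\omega$ and $\bm I-\bm\Pi\preceq\Lambda\bm L$. Hence
\[
\max_i\|\bm v_i'\|\le2R\sqrt\omega,\qquad\sum_i\|\bm v_i''\|^2\le J(\bm h).
\]
At each site, then, either $\|\bm v_i\|\le4R\sqrt\omega$ or $\|\bm v_i\|\le2\|\bm v_i''\|$. Summing over the two cases,
\[
\sum_i\|\bm v_i\|^2\le(1+4R\sqrt\omega)\sum_i\frac{\|\bm v_i\|^2}{1+\|\bm v_i\|}+4J(\bm h).
\]
Together with \eqref{eq:curv} and \eqref{eq:center}, this gives
\begin{equation}\label{eq:Gamma}
\E\,T(\bm h)+\tfrac12J(\bm h)\ge\Gamma:=\frac{cR^2}{1+R\sqrt\omega}.
\end{equation}

\medskip\noindent\emph{Fluctuation.}
Let $\Xi=\sup_{\|\bm h\|_*\le R}|T(\bm h)-\E\,T(\bm h)|$ and $\bm\zeta_j=(\sigma_iX_{ij})_{i\le n}$. By Cauchy--Schwarz,
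\[
\Big|\sum_i\sigma_i\bm G_i^\top\bm v_i\Big|^2\le\|\bm h\|_*^2\Big\{\frac1n\Big\|\sum_i\sigma_i\bm G_i\Big\|^2+\sum_j\bm\zeta_j^\top(\bm I+\Lambda\bm L)^{-1}\bm\zeta_j\Big\}.
\]
The term in braces has mean at most $C_G^2(1+N)$. So \eqref{eq:contr} yields $\E\,\Xi\le CR\sqrt N$.

\medskip\noindent\emph{Conclusion.}
By \eqref{eq:basic} and \eqref{eq:Gamma}, $F\ge\Gamma-\Xi-2\Lambda\mathcal S-\kappa R$ on the whole sphere. Take $R=BR_0$ with $B\ge1$ fixed. Since $R_0^2=N+\Lambda\mathcal S$, Assumption~\ref{B3} gives $R_0\sqrt\omega\le C$, and hence $\Gamma\ge cBR_0^2$. Thus $2\Lambda\mathcal S<\Gamma/3$ once $B$ is large, and $\Pr(\kappa R\ge\Gamma/3)\to0$. By Markov's inequality,
\[
\Pr(\Xi\ge\Gamma/3)\le\frac{C\sqrt N(1+R\sqrt\omega)}R\le\frac CB+C\sqrt{N\omega}=\frac CB+o(1).
\]
So $F>0$ on the sphere with probability at least $1-C/B-o(1)$. On that event, convexity gives $F>0$ outside the sphere as well. A minimizer then exists, and every minimizer has $\|\hat{\bm h}\|_*<BR_0$. As $B$ is arbitrary, $\|\hat{\bm h}\|_*^2=O_p(n\gamma_n^2)$.
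\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:true}(ii)]
\emph{Constant effects ($j\in\mathcal A_0$).}
Replacing $\bm\delta_j\ne\bm0$ by $\bm0$ raises the summed loss by at most $C_G\sqrt n\|\bm\delta_j\|$. It lowers the penalty in $n\mathcal Q_n$ by at least $n\lambda_1w_j\|\bm\delta_j\|$. On the event in \ref{B4}(b) this is a strict improvement. Hence $\hat{\bm\delta}_j=\bm0$, and the full and oracle problems have the same minimizers.

\medskip\noindent\emph{Varying effects ($j\notin\mathcal A_0$).}
Let $\xi_i=X_{ij}\psi_\tau(\varepsilon_i)$, and let $\bm g$ be the orthogonal projection of $\bm\xi$ onto $\mathcal V$. The $\xi_i$ are independent, centered and bounded, with variances at least $\tau(1-\tau)c_G$. Since $\mathcal V$ has codimension $K$, we have $\E\|\bm\xi-\bm g\|^2\le CK\le CN=o(n)$. The law of large numbers for $\|\bm\xi\|^2$ then gives $\|\bm g\|\ge c\sqrt n$ with probability tending to one.

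Let $t_i=\bm G_i^\top\hat{\bm v}_i$ and $\mathcal I=\{i:|\varepsilon_i|\le|t_i|\}$. Part (i) gives $\sum_it_i^2=O_p(n\gamma_n^2)$. By \ref{B2},
\[
|\mathcal I|\le\#\{i:|\varepsilon_i|\le\sqrt{\gamma_n}\}+\gamma_n^{-1}\sum_it_i^2=o_p(n).
\]
Outside $\mathcal I$, the fitted residual $\varepsilon_i-t_i$ is nonzero and has the sign of $\varepsilon_i$. If $\hat{\bm\delta}_j=\bm0$, the right derivative of $n\mathcal Q_n$ as $\bm\delta_j$ moves in direction $\bm g$ is therefore at most
\[
-\bm\xi^\top\bm g+2C_G\sum_{i\in\mathcal I}|g_i|+n\lambda_1w_j\|\bm g\|
\le-\|\bm g\|\big\{\|\bm g\|-2C_G|\mathcal I|^{1/2}-n\lambda_1w_j\big\}.
\]
The last two terms in braces are $o_p(\sqrt n)$. With probability tending to one this bound is negative, which is impossible at a minimizer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
\emph{Part (i).} We use the isolating-ring construction known from nearest-neighbor connectivity \cite{BBSW}. Pass to a subsequence on which $k_n=k$. Condition on $u_1$, which is almost surely a Lebesgue point at which the density is positive, and rescale by $x=\sqrt n(u-u_1)$. Partition the ring $10<\|x\|\le11$ into finitely many cells of positive area and diameter at most $1$.

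Consider the event that exactly $k$ other points lie in the unit disc, none lies in $1<\|x\|\le10$, and each cell holds at least $k+1$. These multinomial counts converge to independent Poisson variables with positive means, so the event has positive limiting probability. On it, the $k+1$ points of the disc select only one another. Any other point $x$ has at least $k$ further points within distance $\|x\|-9$, so it selects no point of the disc.

By Fatou's lemma, for large $n$, vertex $1$ lies in a component of size at most $k+1$ with probability bounded away from zero. Exchangeability gives $\E K\ge cn$. Since $K\le n$, we obtain $\Pr(K\ge cn/2)\ge c/2$.

\emph{Part (ii).} Cover the compact set by a fixed number of pieces so small that $A_{i\ell}\ge cs_n$ for distinct points in the same piece. Some piece holds at least $cn$ points, so $s_n\le C\max_id_i/n$ for large $n$. The entries of $\bm W=\bm I-\bm L$ are then at most $C/n$, and so $(\bm W^2)_{ii}\le C/n$. For $\Lambda\ge2$, treating the eigenvalues of $\bm L$ below and above $1/2$ separately gives
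\[
\bm\Pi\preceq4\bm W^2,\qquad
(1+2\Lambda)^{-1}\bm I\preceq(\bm I+\Lambda\bm L)^{-1}\preceq4\bm W^2+(2/\Lambda)\bm I .
\]
Taking diagonal entries in the first relation and traces in the second proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By Lemma~\ref{lem:graph}(i), the graph is a kernel graph. By (A1), the degree ratio is at most a constant $C_d$ outside an event of arbitrarily small limiting probability. For such locations, Lemma~\ref{lem:graph}(ii) gives, uniformly,
\[
\gamma_n^2\asymp(n\lambda_2)^{-1}+\lambda_2\mathcal S,\qquad
N\omega\le C(n\lambda_2)^{-1},\qquad
\Lambda\mathcal S\omega\le C\lambda_2\mathcal S .
\]
All three quantities tend to zero, so \ref{B3} holds. In the proof of Theorem~\ref{thm:true}, the weights enter only through pathwise inequalities, and all other probability bounds are uniform over these locations. Integrating over the locations completes the proof.
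\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pilot}]
Zero weights satisfy \ref{B4}(a), so Theorem~\ref{thm:true}(i) gives $\|\tilde{\bm\delta}_j-\bm\delta_{j0}\|=o_p(\sqrt n\,\nu_n)$. With probability tending to one, $w_j=1$ on $\mathcal A_0$ and $w_j=1/n$ elsewhere. Then \ref{B4}(b) follows from $\sqrt n\lambda_1\to\infty$. Finally, \ref{B4}(a) follows from $\lambda_1\to0$ and $\gamma_n\ge n^{-1/2}$.
\end{proof}

\end{document}
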